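\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\pow}{pow}
\newcommand{\E}{\mathbb{E}}

\title{Separating Words Without Large Powers:\\ The Exponent is One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two distinct words of length at most $n$ whose common prefix contains no $r$-th power are separated by a DFA with $r\exp(O(\sqrt{\log n\log\log n}))$ states. For $r=\lceil\exp\sqrt{\log n}\,\rceil$, some such pairs require $\exp(\Omega(\sqrt{\log n}))$ states, so the exponent $1/2$ is optimal for this class. We are not able to remove the restriction on powers.
\end{abstract}

\section{Background}

Kontorovich \cite{kon} made all regular languages linearly separable with a kernel whose $k$-th term counts the $k$-state DFAs accepting two given words. He estimated this term by sampling automata. A basic question about such a kernel is its resolution: how large must $k$ be before the $k$-th term tells two words of length $n$ apart?

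This is the separating words problem of Goral\v{c}\'ik and Koubek \cite{gk}, who showed that $o(n)$ states suffice. Up to logarithmic factors, Robson \cite{rob} lowered the bound to $n^{2/5}$, Chase \cite{chase} to $n^{1/3}$, and Bathie \cite{bathie} to $n^{1/4}$. Polylogarithmically many states suffice when one of the words is random \cite{half}. The lower bound was logarithmic for a long time \cite{desw}, and Xu and Regan \cite{xr} recently raised it to $\exp(\Omega(\sqrt{\log n}))$.

In this paper we nearly meet their bound from above, for every pair of words whose common prefix has no very large power. In particular, $\exp(O(\sqrt{\log n\log\log n}))$ states separate a cube-free word from any other word. The automaton can even be drawn from a fixed distribution that does not depend on the words, so that sampling detects the difference. We also show that the Xu--Regan bound is attained by pairs whose common prefix has only powers of exponent below $\exp\sqrt{\log n}$. For that class the worst case is therefore $\exp((\log n)^{1/2+o(1)})$.

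We do not settle the unrestricted problem. What follows for it is that any pair substantially harder than the known ones must have an enormous power in its common prefix.

Our automaton thins out the positions of its input at random, in the manner of a skip list \cite{pugh}. It does so in about $\sqrt{\log n/\log\log n}$ stages. Each stage has polylogarithmically many states, and all stages consult one large counter, the \emph{clock}. Making one clock serve several purposes is an idea of \cite{rob,chase}, and Bathie \cite{bathie} uses one clock for two layers of markers. The difficulty with many layers is that the clock is unsuitable at some places in the word, and the damage spreads from one stage to the next. We show that it grows by only a polylogarithmic factor per stage.

\section{Words separated by the kernel}

For distinct words $x,y$ over a finite alphabet $\Sigma$, let $\sep(x,y)$ be the least number of states of a DFA accepting exactly one of them. As in \cite{kon}, let $P_k(x,y)$ be the fraction of $k$-state DFAs accepting both. Each state of a uniform DFA is accepting independently with probability $1/2$, so
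\begin{equation}\label{eq:kernel}
P_k(x,y)=\tfrac14+\tfrac14\Pr\{x\text{ and }y\text{ lead to the same state}\}.
\end{equation}
Thus $P_k(x,y)<P_k(x,x)$ exactly when $k\ge\sep(x,y)$.

For an integer $r\ge2$, a word is \emph{$r$-free} if it has no factor $z^r$ with $z$ nonempty. Let $S_r(n)$ be the maximum of $\sep(x,y)$ over distinct binary words of length at most $n$ whose longest common prefix is $r$-free. Nothing is assumed about the rest of the two words. We want to know how fast $S_r(n)$ grows.

For the upper bound we may assume that $n$ exceeds an absolute constant and that $r\le n$. Put
\[
\lambda=\lceil\log_2n\rceil,\qquad
b=\bigl\lceil\sqrt{\lambda\log_2\lambda}\,\bigr\rceil,\qquad
t=\lceil\lambda/b\rceil,\qquad H=tb,
\]
so that $\lambda\le H\le2\lambda$. Let $R$ be the least power of two that is at least $\lambda^4$. All implied constants are absolute, and intervals consist of integers.

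Fix a nonempty $r$-free word $u$ of length at most $n$. Extend it to a two-sided infinite word $w$, with $w_1\cdots w_{|u|}=u$, by placing on each side a fixed square-free word over three new letters \cite{thue}. Then $w$ is $r$-free. Indeed, if $z$ contained both old and new letters, then $zz$ would have a new letter between two old ones. We shall work in
\[
\Omega=(-2^{4\lambda},2^{4\lambda}].
\]

\section{Probes and fingerprints}

Fix $\ell\ge1$, and call $w_c\cdots w_{c+\ell-1}$ the \emph{window} at $c$. In general, a few letters cannot distinguish a window from all other windows. They can, however, distinguish it from all windows that are not ranked lower. The halving step below is the one used in Vishkin's deterministic sampling \cite{vish}; see also \cite[Lemma 16]{bathie}.

\begin{lem}\label{lem:probe}
Each $c\in\Omega$ can be given a score $\sigma(c)\in[0,10\lambda]$ and a set $A(c)\subseteq[0,\ell)$ of at most $10\lambda$ offsets with the following property. If $c'\in\Omega$ and $w_{c'+a}=w_{c+a}$ for all $a\in A(c)$, then either the windows at $c$ and $c'$ are equal, or $\sigma(c')\le\sigma(c)-1$.
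\end{lem}

\begin{proof}
Let $\nu(c,A)$ be the number of $c''\in\Omega$ with $w_{c''+a}=w_{c+a}$ for all $a\in A$. Define
\[
\sigma(c)=\min_{A\subseteq[0,\ell)}\bigl(|A|+2\log_2\nu(c,A)\bigr),
\]
and let $A(c)$ attain the minimum. Comparison with the empty set gives $0\le|A(c)|\le\sigma(c)\le10\lambda$.

Suppose that the windows at $c,c'$ agree on $A=A(c)$ and differ at offset $a$. Then
\[
\nu(c,A\cup\{a\})+\nu(c',A\cup\{a\})\le\nu(c,A).
\]
One summand is at most $\nu(c,A)/2$, so the corresponding position has score at most $\sigma(c)-1$. That position must be $c'$.
\end{proof}

We call the positions $c+a$, for $a\in A(c)$, the \emph{probes} of $c$.

Next we need a fingerprint, in the spirit of Karp and Rabin \cite{kr}, whose range has only polylogarithmic size. It will be sensitive to positions that are easy to reach by repeated subdivision; compare the pivots of \cite{bathie}.

A \emph{marked word of depth $j$} is a nonempty word in which each gap between consecutive letters has a \emph{height} in $\{0,\dots,j\}$. A position $e$ is \emph{exposed} if, for every $i\le j$, the longest factor that contains $e$ and has no gap higher than $i$ has at most $12R$ gaps of height $i$.

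A random \emph{fingerprint} $\Phi$ is chosen as follows. Take a uniform prime $Q\in[R^4,2R^4]$, and let $q$ be the least prime congruent to $1$ modulo $Q$. Linnik's theorem \cite{linnik} states that $q\le Q^{O(1)}$, so $q\le\lambda^{O(1)}$. To a letter $a$ and to a height $i$ assign, respectively, the matrices
\[
\begin{pmatrix}1&\gamma_a\\0&1\end{pmatrix},\qquad
\begin{pmatrix}\alpha_i&\beta_i\\0&1\end{pmatrix}.
\]
Here $\gamma_a,\beta_i$ are uniform in $\mathbb F_q$, and $\alpha_i$ is uniform in the subgroup of order $Q$ of $\mathbb F_q^\times$, all independently. The fingerprint of a marked word is the product, from left to right, of the matrices of its letters and gaps.

\begin{lem}\label{lem:finger}
Let $X,X'$ be marked words of depth $j\le H$ and length at most $2^{5\lambda}$. Suppose that their lengths differ, or that their letters differ at a position exposed in one of them. Then
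\[
\Pr\{\Phi(X)=\Phi(X')\}\le\frac1{10R^2}.
\]
\end{lem}

\begin{proof}
Call a pair of marked words \emph{unbalanced} if they have different numbers of gaps of some height. Words of different lengths are unbalanced. For an unbalanced pair, the upper left entries of the fingerprints agree with probability $1/Q$, unless $Q$ divides a certain nonzero integer of absolute value at most $2^{5\lambda}$. By Chebyshev's estimate for the number of primes, the total probability is $O(\lambda R^{-4}\log R)$. Two distinct single letters have equal fingerprints with probability at most $R^{-4}$.

We descend to one of these two cases. Stop as soon as the current pair is unbalanced. Otherwise, for $i=j,j-1,\dots,0$ in turn, cut both words at their gaps of height $i$. If two corresponding pieces have different lengths, pass to them. If not, pass to the pieces containing the given exposed position. This ends at an unbalanced pair or at two distinct letters. By exposure, each step cuts at $m\le12R$ gaps.

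Consider the step at height $i$, and fix $Q$ and the matrices of the letters and of all smaller heights. Let the fingerprints of the pieces of one word have first rows $(\mu_s,\tau_s)$, for $0\le s\le m$. The first row for the whole word consists of $\mu_0\cdots\mu_m\alpha_i^m$ and
\[
\sum_{s=0}^m\mu_0\cdots\mu_{s-1}\tau_s\,\alpha_i^s
+\beta_i\sum_{s=1}^m\mu_0\cdots\mu_{s-1}\,\alpha_i^{s-1}.
\]
Since the $\mu_s$ are nonzero, these two polynomials in $\alpha_i,\beta_i$ determine every $\mu_s$ and $\tau_s$. Suppose that two corresponding pieces have different fingerprints. Then the whole words have equal fingerprints only at a zero of a nonzero polynomial of degree at most $m$. By the Schwartz--Zippel lemma, this has probability at most $12R/Q$.

Summing over at most $H+1$ steps gives a total of $O(\lambda R^{-3})$, which is below $1/(10R^2)$ for large $n$.
\end{proof}

\section{Universal marking automaton}

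We construct a random automaton that reads $w$ from the left end of $\Omega$ and defines sets of \emph{marks}
\[
\Omega=M_0\supseteq M_1\supseteq\cdots\supseteq M_H.
\]
Membership of $c$ is decided when $w_c$ is read. All random choices are made in advance and do not depend on $u$. Once they are made, the automaton is deterministic.

The clock holds the current position modulo $p$, where $p$ is a uniform prime in $[T,2T]$ and
\[
T=r\,2^b\lambda^{(C+3)t}\le n^2.
\]
The integer constant $C$ will come from (\ref{eq:rec}) below.

There are $t$ stages. Stage $i$, for $0\le i<t$, receives $M_0,\dots,M_j$, where $j=ib$, and produces $M_{j+1},\dots,M_{j+b}$. It regards factors of $w$ as marked words of depth $j$: the gap after $c$ has height $\max\{h\le j:c\in M_h\}$. Put $d=\log_2(8R^2)$, which is less than $b$.

For $j\le h<j+d$, let $M_{h+1}$ consist of the second, fourth, sixth, \dots\ elements of $M_h$. Cut the input into \emph{blocks} after every $(8R)$-th element of $M_j$. Each $c\in M_{j+d}$ then ends its own group of $R$ consecutive blocks $J_1(c),\dots,J_R(c)$.

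For each $s\in[1,R]$, choose an independent fingerprint $\Phi_s$ and define the \emph{label}
\[
L_s(c)=\bigl(\Phi_s(J_s(c)),\ \max J_s(c)\bmod p\bigr).
\]
Choose also independent uniformly random functions $f_s$ from the possible labels to $\{0,1\}$. Assign successive disjoint intervals $Z_h\subseteq[1,R]$, each of size $\lambda$, to the heights $j+d\le h<j+b$. For these heights put
\begin{equation}\label{eq:thin}
M_{h+1}=\Bigl\{c\in M_h:\ \sum_{s\in Z_h}f_s(L_s(c))\equiv0\pmod2\Bigr\}.
\end{equation}
This sum is a tabulation hash \cite{cw}. Different stages use independent choices.

A stage stores a counter modulo $8R^2$, one partial matrix product, one partial parity, and the first height, if any, whose test has failed in the current group. This takes $\lambda^{O(1)}$ states; the functions $f_s$ belong to the transition table. The whole automaton therefore has at most
\begin{equation}\label{eq:size}
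2T\lambda^{O(t)}=r\exp\bigl(O(\sqrt{\log n\log\log n})\bigr)
\end{equation}
states.

We want $M_h$ to have density about $2^{-h}$. An \emph{$h$-cell} is an interval $I=(aR2^h,(a+1)R2^h]$ with $a\in\mathbb Z$. Write $N(I)=|M_h\cap I|$, and call $I$ \emph{regular} if $R/2\le N(I)\le2R$. A position $e$ is \emph{$j$-visible} if, for every $h\le j$, the $h$-cell containing $e$ and the three $h$-cells on each side of it are regular.

Suppose that $e$ is $j$-visible and $h<j$. The two neighbors of the $(h+1)$-cell containing $e$ both meet $M_{h+1}$, and these three cells consist of six regular $h$-cells. Hence:
\begin{equation}\label{eq:vis}
\parbox{0.82\textwidth}{if $w$ is cut after every element of $M_{h+1}$, the piece containing $e$ has at most $12R$ elements of $M_h$.}
\end{equation}
In particular, $e$ is exposed in any factor, marked to depth $j$, that contains $e$ and has at most $12R$ elements of $M_j$.

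\begin{thm}\label{thm:mark}
Every fixed $e\in[1,n]$ is $H$-visible with probability $1-o(1)$, uniformly in $u$, $r$ and $e$.
\end{thm}

\begin{proof}
Let $\Delta=\lfloor R/(8\lambda)\rfloor$, so that $H\Delta\le R/4$. The \emph{excess} of an $h$-cell is
\[
X(I)=\bigl(|N(I)-R|-h\Delta\bigr)_+,
\]
where $z_+=\max(z,0)$. An irregular cell has excess at least $1$, and every cell satisfies $N(I)\le2R+X(I)$.

Call a cell \emph{$i$-central} if all its points are within distance $(t+1-i)2^{3\lambda}$ of the origin. Let $\delta_i$ be the maximum of $\E X(I)$ over $i$-central $h$-cells with $h\le ib$. Clearly $\delta_0=0$. We shall prove that, for an absolute constant $C$,
\begin{equation}\label{eq:rec}
\delta_{i+1}\le\lambda^C(\delta_i+\eta),
\qquad\text{where }\eta=\frac{r2^b}{T}+2^{-\lambda}.
\end{equation}
The only upper bound on $T$ that enters is $T\le n^2$, so the choice of $C$ is not circular.

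Fix $i$, and put $j=ib$ and $\ell=2^j$. We work near an $(i+1)$-central cell. Every cell of height at most $j$ used below lies within distance $2^{3\lambda}$ of it, and so is $i$-central.

\medskip\noindent\emph{Step 1: bad marks are rare.}
Apply Lemma \ref{lem:probe} with window length $\ell$. In each interval $(a\ell,(a+1)\ell]$ choose a position of least score, its \emph{anchor}. Anchors and their probes involve no random choice. An anchor $v$ is \emph{faulty} if
\begin{enumerate}
\item[(a)] one of its probes is not $j$-visible, or
\item[(b)] its window occurs again at $v+z$, where $0<|z|\le2^{b+1}R\ell$ and $p\mid z$.
\end{enumerate}
Event (a) has probability at most $10\lambda\cdot7(j+1)\delta_i$.

For (b), two occurrences of a window at distance $z\le\ell/r$ would produce an $r$-th power. So at most $2^{b+2}Rr$ shifts in the stated range repeat the window. Each has at most $3\lambda$ prime factors, and $[T,2T]$ contains at least a constant times $T/\lambda$ primes. Thus (b) has probability at most $\lambda^{O(1)}\eta$.

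Call $c\in M_j$ \emph{good} if its $j$-cell and the preceding $16R+1$ such cells are all regular and contain no faulty anchor. Otherwise call it \emph{bad}. This depends only on $p$ and the earlier stages. A $j$-cell $I$ has $R$ anchors and at most $2R+X(I)$ marks. So the expected number of bad marks in it is at most some
\[
\beta\le\lambda^{O(1)}(\delta_i+\eta).
\]

Given $p$ and the earlier stages, a fixed element of $M_{j+d}$ passes the tests (\ref{eq:thin}) independently, each with probability $1/2$. Consequently, for $j+d\le h<j+b$, the expected number of bad elements of $M_h$ in an $(h+1)$-cell is at most
\begin{equation}\label{eq:bad}
2^{h+1-j}\,\beta\,2^{-(h-j-d)}=16R^2\beta.
\end{equation}
It is essential that no factor $2^b$ appears here.

\medskip\noindent\emph{Step 2: good marks have different labels.}
Fix $p$ and the earlier stages. Let $c\ne c'$ be good elements of $M_{j+d}$ in one $(h+1)$-cell, where $h<j+b$. We claim that, for every $s$,
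\begin{equation}\label{eq:label}
\Pr_{\Phi_s}\{L_s(c)=L_s(c')\}\le\frac1{10R^2}.
\end{equation}

The $16R+1$ cells preceding a good mark contain more than $8R^2$ elements of $M_j$. Its whole group of blocks therefore lies in regular cells with no faulty anchor. Each block has $8R$ marks, so it meets at least four of these cells and has length at least $2R\ell$.

Put $J=J_s(c)$ and $J'=J_s(c')$. By Lemma \ref{lem:finger}, we may assume that they have equal lengths, say $J'=J+z$. By the second coordinate of the label, we may assume that $p\mid z$. Moreover,
\[
0<|z|\le2^bR\ell+(16R+2)R\ell\le2^{b+1}R\ell.
\]

Start with an anchor $v$ within distance $\ell$ of the midpoint of $J$, and let $v'$ be the corresponding position of the other block. Since $v$ is not faulty, the windows at $v$ and $v'$ differ. If they differ at a probe of $v$, stop. Otherwise $\sigma(v')\le\sigma(v)-1$ by Lemma \ref{lem:probe}. In that case replace $v$ by the anchor of the interval containing $v'$, and repeat with the roles of the blocks exchanged.

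Each repetition lowers the score by at least $1$ and changes the offset within the block by less than $\ell$. There are thus at most $10\lambda$ repetitions. Since $R>10\lambda+3$, all the windows involved stay inside the blocks. When we stop, $J$ and $J'$ differ at a probe that is $j$-visible, hence exposed, in one of them. Lemma \ref{lem:finger} gives (\ref{eq:label}).

\medskip\noindent\emph{Step 3: halving preserves the density.}
Let $j\le h<j+b$, let $I$ be an $(h+1)$-cell with halves $I_1,I_2$, and put $\bar X=(X(I_1)+X(I_2))/2$. If $h<j+d$, then $N(I)$ is within $1/2$ of $(N(I_1)+N(I_2))/2$, so $X(I)\le\bar X$.

Now let $h\ge j+d$. Condition on $p$, the earlier stages, and the choices for the earlier tests of this stage. This fixes $M_h$ and leaves $\Phi_s,f_s$ unconditioned for $s\in Z_h$. Let the \emph{core} consist of the first $2R+2h\Delta$ elements of $M_h\cap I$, or of all of them if there are fewer. Its size $m$ is at most $3R$. Let $V$ be the number of core elements that pass the test, and put
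\[
D=\bigl(|V-m/2|-\Delta\bigr)_+\le2R.
\]

If the core is all of $M_h\cap I$, then $|m/2-R|\le h\Delta+\bar X$, and so $X(I)\le\bar X+D$. Otherwise $m/2=R+h\Delta$, and $X(I)\le V'+D$, where $V'$ counts the passing elements outside the core. There are at most $2\bar X$ elements outside the core, and each passes with probability $1/2$. In both cases, the conditional expectations satisfy
\[
\E X(I)\le\bar X+\E D.
\]

Suppose that all core elements are good. By (\ref{eq:label}), for each $s\in Z_h$ their labels $L_s$ are pairwise distinct with probability at least $1/2$, independently over $s$. Except with probability $2^{-\lambda}$, this happens for some $s$. The function $f_s$ then makes the outcomes of their tests independent and fair. By Hoeffding's inequality, $D>0$ then has probability at most $2\exp(-2\Delta^2/(3R))\le2^{-\lambda}$.

Removing the conditioning and using (\ref{eq:bad}), we get
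\[
\E X(I)\le\E\bar X+2R\bigl(2^{1-\lambda}+16R^2\beta\bigr).
\]
Applying this at most $b$ times proves (\ref{eq:rec}).

\medskip
It follows that $\delta_t\le t\lambda^{Ct}\eta$. The probability that $e$ is not $H$-visible is therefore at most
\[
7(H+1)\delta_t\le7(H+1)\,t\,\bigl(\lambda^{-3t}+\lambda^{Ct}2^{-\lambda}\bigr)=o(1).\qedhere
\]
\end{proof}

\section{Every power-free prefix can be located}

The new letters have now served their purpose. Take as initial state the state that the marking automaton reaches at position $0$, and discard the transitions on new letters. The resulting automaton over $\Sigma$ produces the same marks on $u$.

\begin{thm}\label{thm:upper}
If $x\ne y$ have length at most $n$ and their longest common prefix is $r$-free, then
\[
\sep(x,y)\le r\exp\bigl(O(\sqrt{\log n\log\log n})\bigr).
\]
\end{thm}

\begin{proof}
Let $u$ be the common prefix, which we may assume is nonempty, and put $e=|u|$. By Theorem \ref{thm:mark}, we can fix the random choices so that $e$ is $H$-visible. Let $c_h$ be the last element of $M_h\cap[1,e]$, or $0$ if there is none, and put $c_{H+1}=0$. Then
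\[
0=c_{H+1}\le c_H\le\cdots\le c_0=e.
\]
The number $m_h=|M_h\cap(c_{h+1},c_h]|$ is at most $12R$. For $h<H$ this follows from (\ref{eq:vis}). For $h=H$ it holds because $[1,e]$ lies in one regular $H$-cell.

Attach a controller that waits for $m_H$ elements of $M_H$, then for $m_{H-1}$ further elements of $M_{H-1}$, and so on down to $M_0$. It has $O(RH)$ states and finishes exactly at position $e$. On the next letter it enters one of two absorbing states. We arrange that these differ for $x$ and $y$ when both words continue. If one word ends at $e$, it alone leaves the controller in its finishing state. The product automaton separates the words, and (\ref{eq:size}) bounds its size.
\end{proof}

When one of the words is itself $r$-free, no knowledge of the words is needed.

\begin{thm}\label{thm:sample}
For $r\le n$ there is a distribution on automata with $r\exp(O(\sqrt{\log n\log\log n}))$ states, depending only on $n,r,\Sigma$, with the following property. If $x\ne y$ are nonempty words of length at most $n$ and $x$ is $r$-free, then they lead to different states with probability $1-o(1)$.
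\end{thm}

\begin{proof}
Run the marking automaton and maintain an independent fingerprint of the entire input, marked to depth $H$. If the lengths differ, Lemma \ref{lem:finger} applies directly. Otherwise fix $e$ with $x_e\ne y_e$ and take $u=x$ in Theorem \ref{thm:mark}. With probability $1-o(1)$, the position $e$ is $H$-visible. Then $x$ lies in one regular $H$-cell, so $e$ is exposed in $x$, and Lemma \ref{lem:finger} applies again.
\end{proof}

Choose the accepting states by fair coins, and use this distribution in place of the uniform one in (\ref{eq:kernel}). The resulting kernel equals $1/2$ on the diagonal and $1/4+o(1)$ on all the pairs in Theorem \ref{thm:sample}. A constant number of samples detects this gap with any fixed confidence.

\section{The exponent $1/2$ cannot be lowered}

We use the following result of Xu and Regan \cite[Theorem 2.1]{xr}. For every $k\ge2$ there are distinct binary words $a_1\cdots a_m$ and $a'_1\cdots a'_m$, with $m\le\exp(O(\log^2k))$, that act identically whenever the two letters act as permutations of a set of at most $k$ elements. Cancelling their common prefix, we may assume that $a_1\ne a'_1$.

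To pass from permutations to arbitrary automata, Xu and Regan construct a \emph{common return} word \cite[Section 2.5]{xr}. We need one without large powers. The next lemma and the halving argument after it are theirs; we give the proofs because we alter the construction. Our additions are a delimiter and the bound on powers that it yields. The notation of this section is independent of the preceding ones.

Let $V$ be a set of $N\ge2$ vertices, and let $\mathcal A$ be a finite alphabet whose letters stand for binary words. An action of $0$ and $1$ on $V$ induces a graph with edges $s\to sa$, for $a\in\mathcal A$. Let $B(s)$ be the set of vertices reachable from $s$ in at most three steps.

\begin{lem}[\cite{xr}]\label{lem:cover}
There are $M=100N^4$ words $v_1,\dots,v_M$ over $\mathcal A$, of total length $(N|\mathcal A|)^{O(1)}$, such that for every action there is a set $Y\subseteq V$ with these properties:
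\begin{enumerate}
\item[(i)] some $v_i$ maps $V$ into $Y$;
\item[(ii)] for $t\in Y$, every vertex of $B(t)$ has a path to $t$;
\item[(iii)] if $s,t\in Y$ and $B(s)\cap B(t)\ne\emptyset$, then $sv_j=t$ for some $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Generate $v$ by repeatedly stopping with probability $\rho=1/(48|\mathcal A|^3N^4)$ and otherwise appending a uniform letter. Fix an action. Let $G(s,t)=\Pr\{sv=t\}$, and let $h(s,t)$ be the probability that this walk from $s$ visits $t$. Then $G(s,t)=h(s,t)G(t,t)$. Put
\[
Y=\{t:G(t,t)\ge1/(2N^2)\}.
\]
A union bound gives $Vv\subseteq Y$ with probability at least $1/2$.

For $t\in Y$ and $z\in B(t)$, conditioning on the first steps of the walk gives
\[
G(t,t)\le3\rho+\bigl(1-|\mathcal A|^{-3}(1-h(z,t))\bigr)G(t,t).
\]
Hence $1-h(z,t)\le1/(8N^2)$, which proves (ii). If also $s\in Y$ and $z\in B(s)$, then
\[
G(s,t)\ge G(z,t)-(1-h(z,s))\ge1/(8N^2).
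\]
Over all actions, (i) and (iii) make at most $N^{2N}(N^2+1)$ demands. Each is met by $v$ with probability at least $1/(8N^2)$. So $M$ independent samples meet all of them with probability at least $1/2$. Their total length is at most $4M/\rho$ with probability at least $3/4$.
\end{proof}

Write $\pow(z)$ for the largest integer $m$ such that $z$ has a nonempty factor of the form $U^m$.

\begin{lem}\label{lem:return}
For every $k\ge2$ there is a binary word $W$ with $|W|\le\exp(O(\log^2k))$ and $\pow(W)\le k^{O(1)}$ such that, in every automaton with a state set $\mathcal Q$ of size $k$, both $0W$ and $1W$ permute $\mathcal QW$.
\end{lem}

\begin{proof}
Let $V=\mathcal Q\times\mathcal Q$, with the coordinatewise action, and let $N=k^2$. We build a sequence of alphabets, starting with $\{0,1\}$. Each has two letters named $0$ and $1$, which stand for $0Z$ and $1Z$ for some binary word $Z$.

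Given $\mathcal A$, take the list of Lemma \ref{lem:cover} and put $L=2\sum_i|v_i|+2$. Define the following words over $\mathcal A$:
\[
\mu=01^L0,\qquad F=v_1\cdots v_M\mu,\qquad
F_{ij}=v_1\cdots v_i\,v_j\,v_{i+1}\cdots v_M\mu.
\]
The next alphabet $\mathcal A'$ has one letter for each distinct word among
\[
0F^N,\qquad 1F^N,\qquad F_{ij}F^c\quad(v_j\text{ nonempty},\ N\le c<2N).
\]
The first two are its letters $0$ and $1$. Every alphabet has at most $2+M^2N$ letters. So the morphism $\varphi$ that spells $\mathcal A'$ in $\mathcal A$ has images of length at most some $\Lambda=k^{O(1)}$, the same for all steps.

\medskip\noindent\emph{Halving.}
Fix an automaton. Call a subset of a strongly connected component \emph{scattered} if no two of its vertices are joined by edges in both directions. We show that a scattered set $S$ for $\mathcal A'$, with $|S|\ge2$, yields one of size $2|S|$ for $\mathcal A$.

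Every $s\in S$ has an incoming edge, so it lies in $VF^N$ and hence on a cycle of $F$. Take $i$ as in (i), and put $\hat s=sv_1\cdots v_i\in Y$. The vertices $\hat s$ are distinct, because $F$ is injective on its cycles. They lie in one component for $\mathcal A$, because $S$ does and each $\hat s$ leads back to $s$.

Suppose that $B(\hat s)$ meets $B(\hat t)$ for $s\ne t$. By (iii), $\hat sv_j=\hat t$ for a nonempty $v_j$. Then $sF_{ij}F^c=tF^{c+1}=t$ for a suitable $c$. There is likewise an edge from $t$ to $s$, a contradiction. So the sets $B(\hat s)$ are disjoint. Let $z_s$ be the vertex two steps along a shortest path from $\hat s$ to some other $\hat t$. There is no edge from $\hat s$ to $z_s$, and no edge between different pairs $\{\hat s,z_s\}$. These pairs form the required scattered set.

After $\lceil\log_2N\rceil$ steps, then, any two vertices of a component are joined in both directions. Apply Lemma \ref{lem:cover} once more, and put $U_*=v_1\cdots v_M$. By (ii), no edge leaves a component that meets $Y$. By (i), $U_*$ sends every vertex into such a component.

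Let $W$ be $Z$ followed by the binary word for $U_*$. A pair of distinct states of $\mathcal QW$ lies in a component that no edge leaves. This component contains no diagonal pair, since the diagonal is invariant. For $g\in\{0,1\}$, the word $gW$ is spelled by $gU_*$ in the final alphabet, so it is injective on $\mathcal QW$. It also maps $\mathcal QW$ into itself. The length of $W$ is $k^{O(\log k)}$.

\medskip\noindent\emph{Powers.}
Each image under $\varphi$ is a sequence of pieces ending in $\mu$. Its first piece is longer than $F$, and all the others equal $F$. By the choice of $L$, the word $\mu$ occurs in $\varphi(z)$ only at the ends of pieces. Thus an internal gap of $\varphi(z)$ is a boundary between images exactly when it is preceded by $\mu$ and not followed by $F$. This depends only on the $\Lambda$ letters on either side.

Suppose that $U^m$ is a factor of $\varphi(z)$, with $m>4\Lambda$. Away from its first and last $\Lambda$ letters, the boundaries in this factor repeat with period $|U|$. One of them has offset between $\Lambda$ and $2\Lambda$. It is followed by at least $m-3\Lambda$ equal stretches with equal boundaries. Distinct letters have distinct images, so $\pow(z)\ge m-3\Lambda$. In all cases,
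\[
\pow(\varphi(z))\le\pow(z)+4\Lambda.
\]
The word $0W$ arises from $0U_*$ by $O(\log k)$ such morphisms, and $|U_*|\le k^{O(1)}$. Hence $\pow(W)\le k^{O(1)}$.
\end{proof}

\begin{thm}\label{thm:lower}
There is an absolute $c>0$ such that, for all $r,n\ge2$,
\[
S_r(n)\ge\min\bigl\{r^c,\ \exp(c\sqrt{\log n})\bigr\}.
\]
\end{thm}

\begin{proof}
Let $k$ be the integer part of the minimum. We may assume that $k\ge2$. Take the permutation identity quoted above and the word $W$ of Lemma \ref{lem:return}, and put
\[
x=Wa_1Wa_2W\cdots a_mW,\qquad y=Wa'_1Wa'_2W\cdots a'_mW.
\]
Their longest common prefix is $W$. For small enough $c$, it is $r$-free and both words have length at most $n$. After reading $W$, a $k$-state automaton is in the set $\mathcal QW$, which $0W$ and $1W$ permute. So $x$ and $y$ lead to the same state, and $\sep(x,y)>k$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together determine the exponent.

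\begin{cor}
For $r=\lceil\exp\sqrt{\log n}\,\rceil$,
\[
\exp\bigl(\Omega(\sqrt{\log n})\bigr)\le S_r(n)\le\exp\bigl(O(\sqrt{\log n\log\log n})\bigr).
\]
More generally, $S_r(n)=\exp((\log n)^{1/2+o(1)})$ whenever $\log r=(\log n)^{1/2+o(1)}$.
\end{cor}

\section{Conclusion}

Several questions remain. Does the bound $\exp((\log n)^{1/2+o(1)})$ hold for all pairs of words? We used the absence of large powers only once, to count the repetitions of a window, but long periodic stretches do defeat our marking automaton. Is the exponent still $1/2$ for constant $r$, where Theorem \ref{thm:lower} says nothing? Can the factor $\log\log n$ be removed? Finally, does the uniform distribution on automata, which defines the kernel of \cite{kon}, separate power-free words as well as the distribution of Theorem \ref{thm:sample}?

\end{document}
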